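# Market Equilibrium in Supply Chain Networks Beyond Series Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Lin and Nguyen proved that their sequential supply chain game has a unique, efficiently computable equilibrium on series parallel networks. We study the market-clearing form of this game, with one producer and affine demand. We extend their theorem to *guarded* networks, which include all series parallel networks and all networks with two tiers of intermediaries. If firms may also buy back from their customers, the equilibrium exists and is unique on every acyclic single-market network. Without buy-backs, computing an equilibrium is NP-hard, for data given in binary, both on general acyclic networks and on trees with several markets.

## 1 Introduction

Goods seldom travel from a producer to consumers along separate channels. Wholesalers share retailers, and routes of different lengths cross. Each firm chooses its sales after its suppliers have moved, anticipating the firms below it and competing with the others.

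Jiang, Lin and Nguyen [2020], henceforth JLN, model this as a sequential game on a directed acyclic graph (DAG). Their main result, Theorem 3.2, states that on a series parallel graph (SPG) the equilibrium is unique and can be found in linear time. This class already excludes two wholesalers who share two retailers.

JLN leave two problems open: finding an equilibrium efficiently in a general DAG, and doing so in an SPG with several markets. They also conjecture that a general DAG has an equilibrium and that its active trades form an SPG. We extend their theorem and show that both open problems are NP-hard.

### 1.1 Our Contribution

We use the market-clearing rule by which JLN evaluate deviations in their proofs (Definition 2.1). Trade is *one-way* if quantities are nonnegative, as in their paper, and *two-way* if buy-backs are allowed.

- With one-way trade, every guarded network has a unique equilibrium, as does each of its subgames. The equilibrium flows can be computed to any precision in polynomial time. On SPGs the algorithm takes linear time, so this contains the theorem of JLN.
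- With two-way trade, every single-market DAG on $n$ nodes has a unique equilibrium, computable with $O(n^4)$ arithmetic operations.
- With one-way trade, the active arcs can contain any regular bipartite graph. The structural part of the conjecture therefore fails under market clearing.
- With one-way trade and data in binary, finding an equilibrium is NP-hard in general DAGs and in trees with several markets. The result for trees also holds when sellers post prices and quantities.

### 1.2 Proof Techniques

**Equilibrium Computation.** We replace closed-form price functions by a recursively defined convex potential whose gradient gives the prices. The potential is only piecewise quadratic, so payoffs need not be concave. In a guarded network, however, rival supply changes the potential seen by a firm only by an affine term. Euler's identity then gives concavity.

**Hardness.** Near a fixed price, a wholesaler transforms its customer's demand by a proximal map. Four wholesalers in a row can double the frequency of a sawtooth in the demand, so a short chain creates exponentially many teeth. Sums of sawtooth functions then encode a Boolean formula in the producer's profit.

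### 1.3 Related work

The closest work is JLN, and we keep their backward and forward passes. We know of no later extension of their theorem. Successive Cournot competition has also been studied for serial tiers [Corbett and Karmarkar, 2001], assembly trees [Carr and Karmarkar, 2005], and distribution trees [Zhou et al., 2015]. Our hardness result for trees exploits the prices at which markets shut down. Federgruen and Hu [2016] and Hinnosaar [2019] study sequential price setting on networks.

For simultaneous Cournot competition on bipartite graphs, Abolhassani et al. [2014] give a convex potential under affine demand. Ours is a sequential counterpart. Hajiaghayi and Mahdavi [2026] determine complexity thresholds for the simultaneous game under nonlinear demand. Bizzarri [2026] proves uniqueness of linear equilibrium for simultaneous competition in schedules on general networks, leaving quantities unrestricted in sign as in our two-way model.

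General multilevel programs are hard [Jeroslow, 1985], but our reduction can choose only a network and affine demands. It borrows the encoding of assignments by residues from Stockmeyer and Meyer [1973]. Producing exponentially many oscillations by composition is familiar from neural networks [Telgarsky, 2016].

### 1.4 Organization

Section 2 defines the game and guarded networks. Section 3 computes the equilibrium, and Section 4 examines its structure. Section 5 gives the hardness results. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

**The Sequential Decision Game.** Let $G=(V\cup\{s,t\},E)$ be a simple DAG with $n$ nodes, each lying on an $s$–$t$ path. The producer $s$ has unit cost $a_s>0$. The market $t$ pays $a_t-b_tX_t$ per unit when it receives $X_t$, where $a_t>a_s$ and $b_t>0$.

Let $B(i)$ be the set of buyers of $i$, and let $C(i)$ be the set of other nodes reachable from $i$. Quantities lie in $K=\mathbb R_{\ge0}$ under one-way trade and in $K=\mathbb R$ under two-way trade. We write $\bar y$ for the sum of the coordinates of a vector $y$, and pad vectors with zeros when needed.

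A set $D\subseteq V\cup\{t\}$ is *closed* if it contains $t$ and all buyers of its members. Its *entries* are its nodes with a seller outside $D$. A *subgame* $(D,y)$ consists of a closed set and a supply $y\in K^D$ supported on the entries. A *flow* of $(D,y)$ gives each firm $i\in D$ a sales vector $x_i\in K^{B(i)}$ with
$$X_i:=\bar x_i=y_i+\sum_{k\in D}x_{ki}.$$
The *rival supply* faced by $i$ is
$$z^i_j=y_j+\sum_{k\in D\setminus(C(i)\cup\{i\})}x_{kj},\qquad j\in C(i).$$

**Definition 2.1 (Equilibrium).** A flow $x$ and prices $p\in\mathbb R^D$ form an *equilibrium* of $(D,y)$ if $p_t=a_t-b_t\bar y$ and
$$\Pi_i:=\sum_{j\in B(i)}(p_j-p_i)x_{ij}\ \ge\ \sum_{j\in B(i)}(p'_j-p_i)\xi_j$$
for every firm $i\in D$, every $\xi\in K^{B(i)}$, and every equilibrium $(x',p')$ of the smaller subgame $(C(i),\xi+z^i)$. An equilibrium of $G$ is an equilibrium of $(C(s),x_s)$ in which $s$ also satisfies this inequality, with $p_s=a_s$ and $z^s=0$.

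An arc is *active* if its flow is nonzero. The equilibrium is *unique* if the flow and the prices at the ends of active arcs are unique.

**Relation to the Model of JLN.** In JLN a seller names a price as well as a quantity. Their analysis of a deviation keeps rival quantities fixed and gives each buyer the price at which it just accepts its whole supply. Definition 2.1 takes this rule as the definition. Freezing the rivals' named prices instead would give a different game beyond SPGs, and we claim only Theorem 5.1 for that game.

Definition 2.1 disregards deviations that have no continuation equilibrium. There are none under the hypotheses of Theorem 3.1.

### 2.2 Guarded Networks

For a firm $i$, let $h(i)$ be the first node after $i$ that lies on every $i$–$t$ path. The *region* $R(i)$ consists of the inner nodes of the paths from $i$ to $h(i)$. Let $H(i)=\{i,h(i),h(h(i)),\dots,t\}$, the set of nodes on every $i$–$t$ path. A node $k$ *dominates* a set if every path from $s$ to that set contains $k$.

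**Definition 2.2 (Guarded Network).** A firm $j$ is *exposed* if it does not dominate $R(j)$. The network is *guarded* if, for every exposed firm $j$, each seller of $j$ dominates $R(j)$.

Thus a firm's channels may carry a rival's goods before they merge again, provided those goods come from the firm's own supplier. We regard $t$ as unexposed.

**Observation 2.1.**

1. An SPG has no exposed firm, so it is guarded.
2. A network whose paths have at most three arcs is guarded.
3. In a guarded network, an exposed firm has exactly one seller, and no node $h(i)$ is exposed.

## 3 Equilibrium Computation

### 3.1 The Equilibrium Potential

For a closed set $D$ and any $y\in K^D$, define recursively
$$\Psi_D(y)=\frac{b_t}{2}\bar y^2+\min_{x}\sum_{i\in D\setminus\{t\}}F_i(x_i),\qquad F_i(\xi)=\Psi_{C(i)}(\xi),\tag{1}$$
where $x$ ranges over the flows of $(D,y)$. For any such flow, define $\mu(x)$ by
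$$\mu_t=b_t\bar y,\qquad \mu_i=\min_{j\in B(i)}\big(\mu_j+\partial_jF_i(x_i)\big).\tag{2}$$
Call an arc *free* if it is active or if trade is two-way.

**Lemma 3.1.** In every DAG, $\Psi_D$ is strictly convex, continuously differentiable on $K^D$, and homogeneous of degree two. It is a quadratic form if $K=\mathbb R$. The minimizer in (1) is unique. A flow $x$ is that minimizer if and only if every free arc attains the minimum in (2), and then $\nabla\Psi_D(y)=\mu(x)$.

The assumption on the network enters through the next lemma.

**Lemma 3.2.** Suppose that $G$ is guarded or that trade is two-way. For every firm $i$ and rival supply $z$, the function $\Psi_{C(i)}(\xi+z)-F_i(\xi)$ is affine in $\xi$.

Put $\sigma_t=b_t$ and $\sigma_i=4\min\{F_i(\xi):\bar\xi=1\}$.

**Theorem 3.1.** Suppose that $G$ is guarded or that trade is two-way. Then $G$ and each of its subgames have a unique equilibrium. In $(D,y)$, its flow is the minimizer in (1), and
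$$p_i=a_t-\partial_i\Psi_D(y)$$
at the ends of active arcs. In $G$, the total flow is $X_s=(a_t-a_s)/\sigma_s$.

### 3.2 Guarded Networks

Here trade is one-way. Expanding (1) directly gives a program of exponential size, which we now compress.

Let $T(i)\subseteq C(i)$ consist of the firms reachable from $i$ by a path whose nodes after $i$ are all exposed. By Observation 2.1, $T(i)\cup\{i\}$ is an out-tree. Let $X^i_w$ be the total flow on arcs from this tree to unexposed nodes $u$ with $w\in H(u)$.

For an unexposed firm $v$, put $\rho_v=\sigma_v-\sigma_{h(v)}$. Let $W_v$ consist of the firms of $R(v)$ that lie in $H(u)$ for the head $u$ of some arc leaving $T(v)\cup\{v\}$. For $j\in T(v)\cup\{v\}$, define
$$\phi_j=\frac12\sigma_{h(v)}X_j^2+\frac12\sum_{w\in W_v}\rho_w(X^j_w)^2,\qquad Q_j=\phi_j+\sum_{k\in T(j)}Q_k.$$
Thus $Q_v=\phi_v+\sum_{j\in T(v)}2^{d(j)-1}\phi_j$, where $d(j)$ is the depth of $j$ in the tree. The program $\mathrm{CQP}_v$ minimizes $Q_v$ over nonnegative sales of the firms in $T(v)\cup\{v\}$, subject to $X_v=1$ and conservation on $T(v)$.

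**Lemma 3.3.** Let $G$ be guarded and let $v$ be an unexposed firm. Then $\mathrm{CQP}_v$ has a unique solution, with value $\sigma_v/4$. At an equilibrium of $G$, or of a subgame containing $v$, the sales of $T(v)\cup\{v\}$ are $X_v$ times this solution. If $X_v>0$, then
$$p_{h(v)}-p_v=\rho_vX_v.\tag{3}$$
The sets $W_v$ are pairwise disjoint.

**Algorithm 1: Equilibrium of a Guarded Network**

1. Visit the unexposed firms $v$ in reverse topological order. Solve $\mathrm{CQP}_v$ and record $\sigma_v$ and $\rho_v$.
2. Set $X_s=(a_t-a_s)/\sigma_s$. In topological order, multiply the solution of $\mathrm{CQP}_v$ by the inflow $X_v$.
3. Compute prices backward from $t$ at the firms with positive flow. Use (3) at unexposed firms and the identity $\Pi_j=2Q_j$ at exposed firms.

### 3.3 General Networks with Two-way Trade

Write $F_i(\xi)=\frac12\xi^\top N_i\xi$, and let $A_i\mu=(\mu_i-\mu_j)_{j\in B(i)}$. Lemma 3.1 gives $x_i=N_i^{-1}A_i\mu$. Conservation then becomes
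$$y=L_D\mu,\qquad L_D=\frac{e_te_t^\top}{b_t}+\sum_{i\in D\setminus\{t\}}A_i^\top N_i^{-1}A_i.\tag{4}$$
Hence $N_i$ is the principal submatrix of $L_{C(i)}^{-1}$ indexed by $B(i)$. Together with Theorem 3.1, the following is our extension of the theorem of JLN.

**Theorem 3.2.**

1. For a guarded network with one-way trade, Algorithm 1 obtains the unique equilibrium from at most $n$ convex quadratic programs with $|E|$ variables in total. The flows can be computed within additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
2. For any DAG with two-way trade, the unique equilibrium can be computed with $O(n^4)$ arithmetic operations.
3. On an SPG the two equilibria coincide, and $O(|E|)$ arithmetic operations suffice.

## 4 Structural Analysis

### 4.1 Active Trades

**Proposition 4.1.** Take a regular bipartite graph of degree at least two and direct its edges from left to right. Join $s$ to every left node and every right node to $t$. With one-way trade, all arcs are active in the unique equilibrium. In particular, the active trades do not form an SPG.

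**Example 1 (A Shared Retailer).** Take the arcs $su,sv,uc,vc,vd,ct,dt$, with $a_s=1$ and $p_t=11-X_t$. This is the last example of JLN, with two firms renamed. It is guarded, and only $v$ is exposed. If $x,y,z$ are the flows on $uc,vc,vd$, then
$$2Q_s=(x+y+z)^2+2x^2+(x+y)^2+2z^2+(y+z)^2+y^2.$$
The unit minimizer is $(2,1,2)/5$, so $\sigma_s=24/5$. The equilibrium has $x=z=5/6$ and $y=5/12$.

JLN report $x=z=1$ and $y=0$. At that profile, diverting a small amount $y$ from $d$ to $c$ raises the revenue of $v$ from $8$ to $8+y-2y^2$.

### 4.2 Network Efficiency

Social welfare is $(a_t-a_s)X_s-b_tX_s^2/2$.

**Proposition 4.2.** Under the hypotheses of Theorem 3.1, the source charges $(a_t+a_s)/2$ on each active arc. Adding arcs never reduces the total flow or the welfare, provided the hypotheses still hold afterward.

## 5 Equilibrium in Generalized Networks

Trade is one-way in this section, and numbers are written in binary.

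### 5.1 Single Source and Multiple Sinks

Definition 2.1 applies equally when each sink $\ell$ has its own price $a_\ell-b_\ell X_\ell$ and closed sets need only contain the buyers of their members. Every out-tree is a single-source-and-multiple-sink SPG in the sense of JLN.

**Theorem 5.1.** An out-tree with affine markets has an equilibrium. Computing the source's price in some equilibrium within additive error $1/4$ is NP-hard, even if the source has one buyer. The hardness also holds for subgame perfect equilibria when sellers post prices and quantities.

### 5.2 General Networks with a Single Sink

The guard condition cannot be dropped from Theorem 3.1.

**Example 2 (A Subgame That Does Not Clear).** In Example 1, insert a firm $v'$ on the arc $sv$. Suppose $s$ ships $2$ units to $u$. If $v'$ sells $q>0$, then (2) gives $p_v=11-\min\{2+4q,\,3+3q\}$. At $q=1$, the revenue of $v'$ has left derivative $1$ and right derivative $2$. No input price makes $q=1$ optimal, so the subgame in which $v'$ receives one unit has no equilibrium.

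**Theorem 5.2.** In general DAGs with one source and one affine market, computing the source's price to a given buyer in some equilibrium within additive error $1/4$ is NP-hard. This holds on instances that have an equilibrium.

## 6 Conclusion

Under market clearing, existence, uniqueness and efficient computation extend from SPGs to guarded networks, and to all single-market DAGs when buy-backs are allowed. Unless P = NP, efficient computation extends neither to all one-way networks nor to trees with heterogeneous markets.

We do not decide whether every one-way DAG has an equilibrium, since Example 2 concerns a subgame. Our reductions also use long paths and exponentially large numbers. The complexity for a fixed number of tiers, or for coarse approximation, remains open.

# Appendix

## A Proofs in Sections 2 and 3

### A.1 Proof of Observation 2.1

In a series or parallel composition, every firm other than the new source keeps its region and the arcs entering it. The source dominates everything. This proves (1) by induction.

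For (2), an intermediary with a nonempty region has a buyer other than $t$, so its only seller is $s$.

For (3), let $j$ be exposed and take a buyer $w\in R(j)$. If $k\ne k'$ sell to $j$, then $k$ lies on every path $s\to\dots\to k'\to j\to w$. So $k$ precedes $k'$, and symmetrically $k'$ precedes $k$, which is impossible.

If $h(i)$ were exposed, its sole seller would lie on every $i$–$t$ path and hence be $i$. Then $B(i)=\{h(i)\}$. Since $i$ dominates $R(h(i))$, so does $h(i)$, a contradiction. ∎

### A.2 Proof of Lemma 3.1

Induct on $|D|$, so that each $F_i$ in (1) has the stated properties. The objective is strictly convex in $(x,\bar y)$, and this pair determines $y$ linearly. If $K=\mathbb R$, the objective is a positive definite quadratic form. Otherwise, the flows form a nonempty polytope that varies continuously with $y$. In both cases the minimizer is unique and continuous in $y$. Also $\Psi_D$ is strictly convex and homogeneous, and it is quadratic if $K=\mathbb R$.

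By the KKT conditions, $x$ is optimal exactly when some $\nu$ satisfies $\nu_t=b_t\bar y$ and
$$\nu_i\le\nu_j+\partial_jF_i(x_i),\qquad\text{with equality on free arcs}.$$
If every free arc attains the minimum in (2), take $\nu=\mu(x)$. Conversely, suppose $\nu$ is given. The head of a free arc is either $t$ or the tail of another free arc. Backward induction therefore gives $\nu\le\mu(x)$, with equality at both ends of every free arc. So free arcs attain the minimum.

Let $x,x'$ be optimal for $y,y'$, and let $\mu=\mu(x)$. Convexity and conservation give
$$\Psi_D(y')-\Psi_D(y)\ge\mu_t(\bar y'-\bar y)+\sum_{ij}(\mu_i-\mu_j)(x'_{ij}-x_{ij})=\mu\cdot(y'-y).$$
Exchanging $y$ and $y'$ gives the upper bound $\mu(x')\cdot(y'-y)$. Since $\mu$ is continuous in $y$, it is the gradient. ∎

### A.3 Proof of Lemma 3.2

With two-way trade, the claim holds because $\Psi_{C(i)}$ is a quadratic form. So let trade be one-way and $G$ guarded.

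**Blocks.** For an unexposed intermediary $w$, the *block* $\{w\}\cup R(w)$ receives goods only at $w$ and passes all of them to $h(w)$. Its flows in (1) can therefore be optimized separately, given its inflow $Y$. By homogeneity, its optimal cost is a constant times $Y^2$. We have
$$\Psi_{\{w\}\cup C(w)}(e_w)=\min_{\bar\xi=1}2F_w(\xi)=\sigma_w/2,$$
and the same identity holds at $h(w)$. Hence the cost of the block is $\rho_wY^2/2$.

**A partition.** Let $D=C(i)\setminus T(i)$. Since exposed firms have one seller, $D$ is closed, its entries are unexposed, and $z$ is supported on these entries. Let $W$ be the set of firms in $H(u)$ for entries $u$ of $D$. These firms are all unexposed. We claim:

$(\ast)$ No member of $W$ lies in the region of an unexposed firm $v\in D$.

An entry $u$ is not in $R(v)$, because all sellers to $R(v)$ belong to $\{v\}\cup R(v)\subseteq D$. If $w\in H(u)\cap R(v)$, a path from $u$ to $w$ must therefore contain $v$. Then $w$ lies on every $v$–$t$ path, contradicting $w\in R(v)$.

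If the blocks of distinct $w,w'\in W$ met, one of these firms would lie in the region of the other. So the blocks are disjoint by $(\ast)$. They cover $D\setminus\{t\}$, because each node of $D$ is reachable from an entry. With $Z_w=\sum_{u:\,w\in H(u)}z_u$, we obtain
$$\Psi_{C(i)}(\xi+z)=\frac{b_t}2(\bar\xi+\bar z)^2+\min\Big\{\sum_{j\in T(i)}F_j(x_j)+\frac12\sum_{w\in W}\rho_w(X^i_w+Z_w)^2\Big\}.\tag{5}$$
The minimum is over the sales of $T(i)$, with $x_i=\xi$.

**The cross terms.** Suppose $Z_w\ne0$. Then some path from $s$ to $w$ avoids $i$. Let $j$ be an exposed buyer of $i$. Since $i$ dominates $R(j)$, we have $w\notin R(j)$.

As $h(j)$ is unexposed, $T(j)\subseteq R(j)$. So an arc leaving $T(j)\cup\{j\}$ ends at some $u\in R(j)\cup\{h(j)\}$, and $H(u)\setminus R(j)=H(h(j))$. Thus all of $\xi_j$ counts toward $X^i_w$ if $w\in H(h(j))$, and none of it counts otherwise.

It follows that $X^i_w$ is a fixed linear function of $\xi$ whenever $Z_w\neq0$. Expanding (5) proves the lemma. It also shows that the optimal sales of $T(i)$ do not depend on $z$. ∎

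### A.4 Proof of Theorem 3.1

We show by induction on $|D|$ that $(x,p)$ is an equilibrium exactly when $p_t=a_t-b_t\bar y$ and every firm $i$ satisfies
$$a_t-p_i\le\mu_j(x)+\partial_jF_i(x_i)\quad(j\in B(i)),\qquad\text{with equality on free arcs}.\tag{6}$$
By Lemma 3.1, these conditions say that $x$ minimizes (1) and $p\ge a_t-\nabla\Psi_D(y)$, with equality at $t$ and at the tails of free arcs. The claim therefore gives existence and uniqueness in subgames.

Fix $i$. By Lemma 3.2, $\nabla_\xi\Psi_{C(i)}(\xi+z^i)=\nabla F_i(\xi)+\gamma$ for a constant vector $\gamma$. By induction, each deviation $\xi$ has a continuation equilibrium. By Euler's identity, its payoff is
$$(a_t-p_i)\bar\xi-\xi\cdot(\nabla F_i(\xi)+\gamma)=(a_t-p_i)\bar\xi-2F_i(\xi)-\gamma\cdot\xi.\tag{7}$$
This function is strictly concave.

Assume either side of the claimed equivalence. By induction, the restriction of $(x,p)$ to $C(i)$ is an equilibrium of $(C(i),x_i+z^i)$ and satisfies (6). Hence $\Pi_i$ is the value of (7) at $x_i$, and $\partial_jF_i(x_i)+\gamma_j=\mu_j(x)$. The first-order conditions for maximizing (7) at $x_i$ are then exactly (6). This completes the induction.

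The source maximizes $(a_t-a_s)\bar\xi-2F_s(\xi)$, which is strictly concave. For $\bar\xi=X$, its best value is $(a_t-a_s)X-\sigma_sX^2/2$. So its optimum is unique and has $X=(a_t-a_s)/\sigma_s$. ∎

Multiplying (6) by $x_{ij}$ and summing over $j$ also gives $\Pi_i=2F_i(x_i)$.

### A.5 Proof of Lemma 3.3

Let $j\in T(v)\cup\{v\}$. All goods of $j$ pass through every node of $H(h(v))$, and the coefficients of these nodes in (5) sum to $\sigma_{h(v)}$. Setting $z=0$ in (5) gives
$$F_j(x_j)=\min\Big\{\phi_j+\sum_{k\in T(j)}F_k(x_k)\Big\}.$$

We claim that $Q_j\ge F_j(x_j)$, with equality exactly at the minimizer of this program. By induction $Q_k\ge F_k(x_k)$ for $k\in T(j)$, which gives the inequality and excludes equality elsewhere. At the minimizer, the flow on $C(k)$ is optimal for $x_k$ together with some rival supply. By A.3, the sales of $T(k)$ are then also optimal for $x_k$ alone. So $Q_k=F_k(x_k)$ for all $k\in T(j)$, and equality holds. The same argument at an equilibrium gives $\Pi_j=2Q_j$.

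Taking $j=v$ shows that $\mathrm{CQP}_v$ has a unique solution, of value $\sigma_v/4$. The scaling statement follows because the block of $v$ is optimized separately; for $v=s$ it follows from A.4.

For $v\ne s$, let $D=\{v\}\cup C(v)$, let $D'=D\setminus(\{v\}\cup R(v))$, and let $y'$ be a supply on $D'$. Then
$$\Psi_D(Ye_v+y')=\rho_vY^2/2+\Psi_{D'}(Ye_{h(v)}+y').$$
Differentiating gives (3). For $v=s$, equation (3) follows from $p_{h(s)}=a_t-\sigma_{h(s)}X_s$ and $a_s=a_t-\sigma_sX_s$.

Finally, suppose $w\in W_v\cap W_{v'}$ with $v\ne v'$. Both firms dominate $w$, so one lies in the region of the other, say $v'\in R(v)$. This contradicts $(\ast)$ with $i=v$. ∎

### A.6 Proof of Theorem 3.2

**Part 1.** Correctness follows from Lemma 3.3. Each firm belongs to exactly one tree $T(v)\cup\{v\}$ with $v$ unexposed, so each arc is a variable of exactly one program.

Rational convex quadratic programs can be solved exactly in polynomial time [Kozlov et al., 1980]. To control the bit length, round each computed $\rho_v$ within a factor $1+\delta$ and put $\sigma_v=\sigma_{h(v)}+\rho_v$. We have $\rho_v=\min(4Q_v-\sigma_{h(v)})$, and the expression minimized is a nonnegative combination of $b_t$ and earlier values $\rho_w$. Hence all computed coefficients are within a factor $(1+\delta)^n$ of the true ones.

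The true coefficients lie in $[b_t,2^nb_t]$. Indeed $\rho_v\ge\sigma_{h(v)}$, and selling only to $j$ shows that $\sigma_i\le2\sigma_j$ for each $j\in B(i)$.

The direct flow from $T(j)\cup\{j\}$ into $w\in W_v$ is $X^j_w-\sum_{u\in W_v:\,h(u)=w}X^j_u$. Subtracting the same expressions for the exposed buyers of $j$ recovers $x_{jw}$. The remaining variables follow from the inflows $X_k$ by conservation. Thus $Q_v(x)\ge b_t\|x\|^2/\mathrm{poly}(n)$ on the conservation subspace.

For small $\delta$, each computed unit solution therefore has squared error at most $2^n\mathrm{poly}(n)\delta$. The forward pass multiplies errors by at most $2^{\mathrm{poly}(n)}X_s$, so polynomially many bits suffice.

**Part 2.** Compute the matrices $N_i$ from (4) in reverse topological order, at a cost of $O(n^3)$ each. Then $x_s=\frac12(a_t-a_s)N_s^{-1}\mathbf 1$, $\mu=L_{C(s)}^{-1}x_s$, and $x_i=N_i^{-1}A_i\mu$.

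**Part 3.** In an SPG every $T(v)$ is empty, and the map $h$ makes $W_v\cup\{h(v)\}$ an in-tree. On this tree put $r(w)=0$ for $w\in B(v)$, and otherwise
$$r(w)^{-1}=\sum_{u\in W_v:\,h(u)=w}(r(u)+\rho_u)^{-1}.$$
By induction, the least cost in $Q_v$ of delivering $Y$ units to $w$ is $r(w)Y^2/2$. It is attained by using the direct arc if there is one, and otherwise by splitting in proportion to the summands. So $\sigma_v=2(\sigma_{h(v)}+r(h(v)))$.

This solution is also optimal without sign constraints. When no firm is exposed, A.3 and A.5 apply unchanged to $K=\mathbb R$, so the two equilibria coincide. The map $h$ is the dominator tree of the reversed graph and takes linear time to compute [Buchsbaum et al., 2008]. Since the sets $W_v$ are disjoint, the total work is linear. ∎

## B Proofs in Section 4

### B.1 Proof of Proposition 4.1

The network is guarded by Observation 2.1. Its left nodes $j$ are exposed, so it is not an SPG. Each right node $w$ has $\rho_w=b_t$. For unit flows,
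$$2Q_s/b_t=1+\sum_wX_w^2+\sum_jX_j^2+\sum_{jw}x_{jw}^2.$$
By regularity, the uniform flow minimizes all three sums. ∎

### B.2 Proof of Proposition 4.2

At the source, $\mu_j=\partial_jF_s(x_s)$. Its first-order condition gives $a_t-a_s=2\mu_j$ on active arcs, which is the stated price.

Let primes refer to the network with added arcs. An optimal flow for $F_i(\xi)$, padded with zeros, is feasible for $F'_i(\xi)$. Backward induction gives $F'_i\le F_i$, so $\sigma'_s\le\sigma_s$ and $X'_s\ge X_s$. Since $\sigma'_s\ge2b_t$, both flows lie in the range where welfare is increasing. ∎

## C Proofs in Section 5

### C.1 Coupled Trees

To prove both theorems at once, consider an out-tree in which leaf $\ell$ pays
$$a_\ell-b_\ell X_\ell-b_0(X_s-X_\ell),\qquad b_0\ge0.$$
The *adjusted price* of node $j$ is $P_j=p_j+b_0(X_s-X_j)$. Let $\Gamma_j(P)$ be the set of equilibrium inflows of its subtree at adjusted price $P$. For a leaf we take $\Gamma_\ell(P)=\{(a_\ell-P)_+/b_\ell\}$, since the price of an idle leaf affects no payoff.

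By Definition 2.1, a firm $i$ facing $P$ chooses $P_j$ and $q_j\in\Gamma_j(P_j)$ for its buyers so as to maximize
$$\sum_j(P_j-P)q_j-b_0\sum_{j\ne k}q_jq_k.\tag{8}$$
The set $\Gamma_i(P)$ consists of the optimal totals. Every buyer with $q_j>0$ has $P_j\ge P$, since otherwise the firm would drop it.

**Lemma C.1.** The set $\Gamma_i(P)$ is nonempty and bounded by $\sum_\ell(a_\ell-P)_+/b_\ell$. Every selection from $\Gamma_i$ is nonincreasing. As functions of $P$ and the intercepts, the optimal value of (8) is continuous and $\Gamma_i$ has a closed graph.

*Proof.* Induct from the leaves. We may restrict $P_j$ to $[P,\max(P,\max_\ell a_\ell)]$. Compactness gives attainment and upper semicontinuity of the value, and the bound follows from $P_j\ge P$.

For lower semicontinuity, take an optimum with as few active buyers as possible. The objective is affine in each $q_j$, and dropping an active buyer is strictly worse. So its slope in an active $q_j$ is positive, and $q_j=\max\Gamma_j(P_j)$.

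Under perturbed data, offer $P_j-\epsilon$ to the active buyers and keep the others idle. Let the perturbation and then $\epsilon$ tend to zero. Monotonicity and the closed graph force the demands to converge to $q_j$. The value is therefore continuous, and the graph of $\Gamma_i$ is closed. Adding the optimality inequalities at two prices gives monotonicity. ∎

### C.2 Encoding a Formula

Take a 3-CNF formula with $L$ clauses. Associate its variables with the first primes, and let $\pi$ be their product. An integer $k$ encodes the assignment in which a variable is true exactly when its prime divides $k$. Every assignment occurs for some $k\in[0,\pi)$. Let $\mathrm{sat}(k)$ count the satisfied clauses.

**Lemma C.2.** In polynomial time one can construct an out-tree whose root has a single buyer $o$, together with rationals $M,\tau,b_\ell>0$ and $c_\ell\in[0,M/2]$ satisfying $\sum_\ell c_\ell/b_\ell\le1/(100M)$, with the following property.

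Let $\alpha\in\mathbb R$ and $0\le b_0\le\tau$. Give leaf $\ell$ the intercept $\alpha-c'_\ell$ and slope $b'_\ell$, where $|c'_\ell-c_\ell|,|b'_\ell-b_\ell|\le\tau$ and $c'_\ell=0$ whenever $c_\ell=0$. If $q\in\Gamma_o(p)$ and $(p-\alpha+2M)q$ is within $1$ of its maximum, then $\alpha-M-p$ is within $1/10$ of an integer that maximizes $\mathrm{sat}$.

*Proof.* Fix $N=10^6$. We choose a polynomial number $R$ of rounds, then a small $\epsilon$, then a large $M$, and finally a small $\tau$. All have polynomial bit length. An error is *negligible* if the choices of $M$ and $\tau$ make it smaller than any prescribed $2^{-\mathrm{poly}}$. A *window* is an interval with endpoints of size $2^{\mathrm{poly}}$, fixed before $M$. Constants in $O(\cdot)$ are absolute. Statements about a multivalued function apply to all its values.

**Signals.** For a node at depth $d$ below $o$, put
$$u=2^d(\alpha-P),\qquad x=u-M,\qquad\langle u\rangle=1+u/M.$$
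We take $\tau$ below every positive $c_\ell$, so demand is zero for $u\le0$. The node *carries the signal* $f$ with weight $\omega$ if its demand for $u\ge0$ is $\omega(u+f(x)/M)$. Let $\|f\|=\sup|f(x)|/\langle u\rangle$. The node $o$ has weight $1$.

**Stages.** A *stage* is a firm of weight $\omega$ that sells to firms $j$ of weights $\omega\lambda_j/M$. The positive *gains* $\lambda_j$ are fixed before $M$. It also sells to one market of intercept $\alpha$, whose slope is chosen to make the unperturbed optimal sales there equal to $\omega(1-\sum_j\lambda_j/M)u$.

On choices with $P_j\ge P$, all quantities and active margins are at most $2^{\mathrm{poly}}\langle u\rangle$. The coupling and the error in the market's slope therefore change (8) by at most $\tau2^{\mathrm{poly}}\langle u\rangle^2$. The unperturbed objective is separable, so each of its terms is nearly maximized. The market's term is a strictly concave quadratic, so the sales there have negligible error relative to $\langle u\rangle$.

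For a buyer carrying $f$, the stage chooses that buyer's coordinate $v=M+y\in[0,2u]$, with $v=0$ if the buyer is idle. Up to a negligible multiple of $\langle u\rangle^2$, this choice maximizes
$$(2u-v)\Big(v+\frac{f(y)}M\Big)=u^2-(y-x)^2+\frac{2u-v}Mf(y).\tag{9}$$
Hence the stage carries $\sum_j\lambda_jg_j$, where the *response* to a signal $f$ is
$$g(x)=y-x+f(y)/M,$$
up to a negligible multiple of $\langle u\rangle$. By choosing the gain, we can feed a positive multiple of a response to the next stage.

Suppose $\|f\|\le B$, with $B>0$ fixed before $M$. Compare $v$ with $u$ in (9), and use $(2u-v)\langle v\rangle+u\langle u\rangle\le2M\langle u\rangle^2$. This gives
$$(y-x)^2\le3B\langle u\rangle^2,\qquad\|g\|\le2\sqrt B.\tag{10}$$
On windows, $(2u-v)/M$ differs negligibly from $1$. So, up to negligible errors,
$$g(x)=y-x,\qquad |y-x|\le4\sqrt B,\qquad y\text{ maximizes }f(y)-(y-x)^2.\tag{11}$$
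These estimates are invariant under the rescaling $x=r+\Delta\tilde x$, $g=\Delta\tilde g$, $f=\Delta^2\tilde f$. We call this *measuring in periods* $\Delta$.

We also use the following *switching rule* for a stage with one buying firm. Suppose that on an interval its response is everywhere within $\nu$ of one of two Lipschitz functions, and that these stay more than $3\nu$ apart. Then it switches between them at most once, and upward. Indeed, $x+\lambda g(x)/M$ is nondecreasing by Lemma C.1, which forbids a downward switch.

**Staircases.** A function is a *staircase* with jumps $J_k$ at $x_k$ and *noise* $\nu$ if it is within $\nu$ of a 1-Lipschitz function plus $\sum_kJ_k\mathbf 1[x>x_k]$. At $x_k$ either one-sided value is allowed.

Measured in periods, a staircase is *$\delta$-regular* on an interval if its jumps are within $\delta$ of $1$, there is one within $\delta$ of each integer and there are no others, its noise is $O(\epsilon)$, and its global norm is at most $5N$.

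**The seed.** Given $r$ and $\Delta$, put $\theta=2\epsilon\Delta/M$. A *seed* of weight $\omega$ at depth $d$ sells to one market of intercept $\alpha$ and slope $1/(2^{d+1}\omega)$. It also sells to markets $k=-N,\dots,N$ with
$$c_k=2^{-d}(M+r+k\Delta),\qquad b_k=1/(2^{d+1}\omega\theta).$$
At coordinate $v$, its unperturbed demand divided by $\omega$ is
$$v+\theta\sum_k(v-M-r-k\Delta)_+=\max_i\Gamma^i(v),$$
where the affine function $\Gamma^i$ includes the first $i$ summands without truncation. Strong concavity of the seed's objective makes the effect of the perturbation negligible.

Place a stage above the seed. Its choice $v$ nearly maximizes the strictly concave quadratic $(2u-v)\Gamma^i(v)$, where $i$ counts the kinks to the left of $v$. The exact maximizer of this quadratic lies in $[0,2u]$ and sells $\Gamma^i(2u)/2$. Up to a negligible multiple of $\langle u\rangle$, the response is therefore
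$$g(x)=\epsilon\Delta\sum_{k=-N}^{-N+i-1}\frac{2u-M-r-k\Delta}{M}.$$
Thus $\|g\|\le5N\epsilon\Delta$. On windows, both $g(x)$ and $y-x$ equal $i\epsilon\Delta$ up to negligible errors. So $i$ counts the kinks to the left of $x$, except within $O(\epsilon\Delta)$ of a kink. By the switching rule, $g/\epsilon$ is $O(\epsilon)$-regular on $[-N,N]$, measured in periods $\Delta$.

**From staircases to combs.** Let $g$ be a staircase of norm at most $5N$, with small noise $\nu\ge\epsilon$ and jumps $J_k\in[1/8,2]$ at least $1/4$ apart. Let $g'$ be the response to $\epsilon^2g$. We claim that there are intervals $I_k$ of radius $O(\epsilon)$ around $x_k$, called *teeth*, such that
$$\sup_{I_k}g'/\epsilon=\sqrt{J_k}+O(\nu),\qquad |g'|/\epsilon=O(\sqrt\nu)\ \text{ off the teeth}.\tag{12}$$

By (11), $|y-x|=O(\epsilon)$ and $(y-x)^2\le\epsilon^2(g(y)-g(x))$ up to a negligible error. The difference $g(y)-g(x)$ is $O(\nu)$ off the teeth and at most $J_k+O(\nu)$ on $I_k$. This gives both upper bounds.

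For the lower bound, take $x=x_k-\epsilon(\sqrt{J_k}-C\nu)$ with a large constant $C$. Relative to staying at $x$, moving just past $x_k$ gains $\epsilon^2(2C\sqrt{J_k}\nu-C^2\nu^2-O(\nu))$. Any choice before the jump gains only $O(\epsilon^2\nu)$. Hence $y\ge x_k$, which proves (12).

**Doubling the frequency.** Let $g_0$ be $\delta$-regular, with $\delta\ge\epsilon^{1/4}$ small. A *round* consists of four stages.

1. Let $g_1$ be the response to $\epsilon^2g_0$. By (12), $g_1/\epsilon$ has teeth of height $1+O(\delta)$ and is $O(\epsilon^{1/2})$ elsewhere.

2. Let $g_2$ be the response to $g_1/(16\epsilon)$. The best value in (11) on tooth $k$ is $1/16-(x-x_k)^2+O(\delta)$. Off the teeth, the value is $O(\epsilon^{1/2})-(y-x)^2$. Hence $g_2=x_k-x+O(\epsilon)$ when $|x-x_k|\le1/4-O(\delta)$, and $g_2=O(\epsilon^{1/4})$ when all teeth are farther than $1/4+O(\delta)$. In between, one of these two formulas holds. By the switching rule, $g_2$ is a staircase with jumps $1/4+O(\delta)$ at the points $k\pm1/4+O(\delta)$, and noise $O(\epsilon^{1/4})$.

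3. Let $g_3$ be the response to $\epsilon^2g_2$. By (12), $2g_3/\epsilon$ has teeth of height $1+O(\delta)$ at these points and is $O(\epsilon^{1/8})$ elsewhere.

4. Let $g_4$ be the response to $2g_3/\epsilon$. The nearest tooth yields at least $15/16-O(\delta)$, so a tooth is always chosen. It is the nearest one unless $x$ is within $O(\delta)$ of $\frac12\mathbb Z$, where it is one of the two nearest. Thus $g_4(x)$ is the center of that tooth minus $x$, up to $O(\epsilon)$.

Now measure in the halved period. For an absolute constant $C$,
$$\big|g_4(x)-(\tfrac12+\lfloor x'\rfloor-x)\big|\le C\delta\quad\text{for some }x'\text{ with }|x'-x|\le C\delta.\tag{13}$$
This does not use the switching rule at the fourth stage. With that rule, $g_4$ is $C\delta$-regular. Its noise is again $O(\epsilon)$, because it depends only on the width of the teeth. For the norm, (10) bounds each of $g_1/\epsilon$, $g_2$, $g_3/\epsilon$ and $g_4$ by $2\sqrt{5N}$. Halving the period doubles the last bound, which stays below $5N$.

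After $R$ rounds, the error in (13) is at most $C^R\epsilon^{1/4}$. Each stage shortens the interval of validity by at most $4\sqrt{5N}+1$ current periods at each end. The periods decrease geometrically, so at least $N/2$ initial periods remain on each side of $r$.

**Adding the clauses.** Let $\chi(k)$ indicate that a given clause is satisfied. It has a period $m$ equal to a product of at most three primes, so $m$ is polynomially bounded. For $0\le r<m$, put
$$w_r=1+\chi(r)-\chi(r-1)\ge0,\qquad\text{so that }\sum_rw_r=m.$$
For each clause and each $r$ with $w_r>0$, build a seed with offset $r$ and period $2^Rm$, its stage, and $R$ further rounds. The last stages of all these chains are the single firm $o$. Give them gains $\Lambda w_r/m$, where $\Lambda=100\pi^2$.

Write $\{\cdot\}$ for the fractional part and set
$$S(x)=\sum_{\text{clauses}}\sum_rw_r\Big(\frac12-\Big\{\frac{x-r}m\Big\}\Big).$$
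This function has slope $-L$ between integers and jumps by $L+\mathrm{sat}(k)-\mathrm{sat}(k-1)$ at $k$. Hence
$$S(x)=\mathrm{sat}(\lfloor x\rfloor)-L\{x\}+\text{constant}.$$

The signal $f$ of $o$ has norm at most $B=5N\Lambda\sum_{\text{clauses}}m$, independently of $R$. Choose $R$ with $2^R>4\sqrt B+\pi$. By (13), a sufficiently small $\epsilon$ gives some $\delta\le1/100$ such that
$$S(x-\delta)-\tfrac1{100}\le f(x)/\Lambda\le S(x+\delta)+\tfrac1{100}\qquad(|x|\le2^R).$$

With $y=\alpha-M-p$, the profit $(p-\alpha+2M)q$ is exactly (9) at $x=0$. A choice within $1$ of its maximum has $|y|\le4\sqrt B$, by the comparison used for (10). Compare this choice with $k+\delta$, where $k\in[0,\pi)$ maximizes $\mathrm{sat}$. We get $f(y)\ge f(k+\delta)-\pi^2-2$, and therefore
$$S(y+\delta)\ge\max S-1/20.$$
Thus $\lfloor y+\delta\rfloor$ maximizes $\mathrm{sat}$ and is within $1/10$ of $y$.

Finally, only seeds have markets with $c_\ell>0$. They lie at depth $d=4R+1$, so $c_\ell\le2^{1-d}M\le M/2$ and $c_\ell/b_\ell\le8\epsilon\Delta\omega$. Their weight $\omega$ is a product of $d$ factors of the form $\lambda/M$. For large $M$, this gives $\sum_\ell c_\ell/b_\ell\le1/(100M)$. The tree has polynomial size, and its data have polynomial bit length. ∎

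### C.3 Proof of Theorem 5.1

Existence follows from Lemma C.1 with $b_0=0$. For hardness, use the unperturbed tree of Lemma C.2 with $a_s=1$ and $\alpha=2M+1$. Given the source's price $p$ within $1/4$, rounding $\alpha-M-p$ gives an optimal assignment. This decides satisfiability.

Now let sellers post prices and quantities, and let each buyer accept any part of its offer. On a tree this is a finite-horizon game of perfect information with continuous payoffs and continuous action correspondences. Prices and production can be bounded without loss, so a subgame perfect equilibrium exists [Harris, 1985].

Let $\hat q_j(P)=\max\Gamma_j(P)$, and let $U_j(P)$ be the value of (8). We claim that in any such equilibrium, for $P>0$, firm $j$ buys at most $\hat q_j(P)$ at price $P$. It also accepts all of an offer of $\hat q_j(P)$ units at any lower positive price.

Assume this for the firms that buy from $j$. Then the revenue of $j$ from $q$ units is at most $U_j(P)+Pq$, with equality only if $q\le\hat q_j(P)$. With $\hat q_j(P)$ units, it comes arbitrarily close to this bound by slightly lowering the optimal prices in (8). Both parts of the claim follow. The same two bounds at the source show that its price is optimal in (8), so Lemma C.2 applies. ∎

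### C.4 Proof of Theorem 5.2

**The network.** Take the tree of Lemma C.2 and put
$$Z=\sum_\ell c_\ell,\qquad a_s=b_t=1,\qquad a_t=1+2M+2Z.$$
Turn each leaf $\ell$ into a firm, and add a firm $w_\ell$ that sells only to $t$.

A *bundle* is a set of internally disjoint paths from one firm to $w_\ell$. Since $\sigma_{w_\ell}=2$, the coefficients $\rho$ of the $k\ge1$ inner firms of a path $e$ sum to $r_e=2(2^k-1)$. The *conductance* of the bundle is $\gamma=\sum_e1/r_e$. A greedy choice approximates any conductance in $(0,1]$ within $2^{-k}$, using at most three paths of each length up to $k$. Polynomial size therefore gives polynomially many bits of accuracy.

Join $\ell$ to $w_\ell$ by a bundle. By A.6, $\sigma_\ell=2(2+1/\gamma)$. Choose $\gamma$ so that $b'_\ell=\sigma_\ell/\kappa$ approximates $b_\ell$, where $\kappa=2^{\mathrm{poly}}$ is large. If $c_\ell>0$, also join $s$ to $w_\ell$ by a bundle of conductance close to $c_\ell/(M-c_\ell)$.

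**Prices.** Let $\zeta_e$ be the source's shipment on path $e$, let $z_\ell$ be its total shipment toward $w_\ell$, and let $Z'=\sum_\ell z_\ell$. Write $q_\ell/\kappa$ for the inflow of $\ell$, and put $q=\sum_\ell q_\ell$.

The subgame on the leaves, the bundles and $t$ is also a subgame of an SPG: replace the inner tree by arcs from $s$ to the leaves. So (3) applies, and an active leaf has price
$$p_\ell=a_t-Z'-z_\ell-b'_\ell q_\ell-(q-q_\ell)/\kappa.$$
The inner firms thus play a coupled tree with $\alpha=a_t-Z'$, $c'_\ell=z_\ell$ and $b_0=1/\kappa$. If $p$ is the price at $o$, the source earns $\Theta(\zeta)+\beta/\kappa$, where
$$\Theta(\zeta)=2(M+Z)Z'-Z'^2-\sum_\ell z_\ell^2-\sum_er_e\zeta_e^2,\qquad\beta=(p-1-Z')q-\sum_\ell z_\ell q_\ell.$$
By Lemma C.1, $\beta\le\beta_0:=2a_t^2\sum_\ell1/b_\ell$ once $b'_\ell\ge b_\ell/2$. This bound does not depend on $\kappa$.

**Existence.** The source can always choose $q=0$, and also $\zeta=0$. It therefore suffices to consider outcomes with $\beta\ge0$ and nonnegative profit. For these, $\zeta$ and all flows are bounded, and the adjusted prices in the tree can be taken in $[1,a_t]$. The equilibrium conditions below $s$ are closed by Lemma C.1. The source's maximum is attained on this compact set, so an equilibrium exists.

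**Decoding.** With the ideal conductances, the first-order conditions for $\Theta$ on the source's bundles are
$$M+Z-Z'-z_\ell-z_\ell/\gamma_\ell=0,$$
and their solution is $z_\ell=c_\ell$. With accurate bundles, the maximizing totals $z^*$ are as close to $c$ as we need.

The source can earn $\max\Theta$ by setting $q=0$, and $\max\Theta-\Theta(\zeta)\ge\|z-z^*\|^2$. Every equilibrium therefore satisfies
$$\|z-z^*\|^2\le\beta_0/\kappa.$$
For large $\kappa$ and accurate bundles, the perturbation bounds of Lemma C.2 hold.

Given $\zeta$, the source maximizes $\beta$, and
$$\beta-(p-\alpha+2M)q=2(Z-Z')q-\sum_\ell z_\ell q_\ell.$$
Both objectives vanish if $q=0$, and both are negative if $q>0$ and $p<\alpha-3M$. In all other cases $q_\ell\le3M/b'_\ell$. Since $\sum_\ell c_\ell/b_\ell\le1/(100M)$, the two objectives then differ by at most $1/2$ when the approximations are accurate enough.

So the equilibrium choice maximizes $(p-\alpha+2M)q$ within $1$. We may also assume $|Z'-Z|<1/10$. By Lemma C.2, rounding $a_t-Z-M-p$ gives an optimal assignment, even if $p$ is known only within $1/4$. ∎
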